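# Weak Sharp Minima for Semi-Infinite Optimization Problems Without Normal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth semi-infinite problems in a Euclidean space with a compact index set, Zheng and Yang characterized local weak sharp minima, in a penalized sense, through the normal cones of the solution set. We show that these cones can be eliminated. A feasible point is such a minimum if and only if three conditions hold at the nearby points of the solution set. The linearized systems have uniformly bounded Hoffman constants. The local topological dimension of the solution set is at least the dimension of the linearized cone. Wherever that cone is a $k$-dimensional subspace, the solution set has nonvanishing local cohomology in degree $k$. None of the three conditions can be omitted. We apply the result to the calmness of smooth inequality systems. For finitely many inequalities we obtain a characterization that involves neither normal cones nor uniform constants.

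**Key words.** semi-infinite optimization, weak sharp minima, calmness, Abadie condition, Hoffman constant, local cohomology

**AMS subject classifications.** 90C34, 90C31, 49J52, 55M10

## 1. Introduction

At a weak sharp minimum the objective grows at least linearly with the distance to the solution set. This property, developed in [6, 7], lies behind the finite termination and fast local convergence of many algorithms. For a feasibility problem it amounts to a local error bound, or equivalently to the calmness of the constraint system (see [10]).

We consider the problem

$$\text{(SIP)}\qquad \min f(x)\quad\text{subject to}\quad \phi(x,y)\le 0\ \text{ for all } y\in Y.$$

Throughout, $X$ is a Euclidean space of dimension $m$ with closed unit ball $B$, and $Y$ is a nonempty compact topological space. The function $f:X\to\mathbb R$ is continuously differentiable, and $\phi$ and its partial gradient $\phi'_x$ are continuous on $X\times Y$. Let $Z$ be the feasible set, fix $\bar x\in Z$, and put

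$$S:=\{x\in Z: f(x)=f(\bar x)\},\qquad \psi(x):=f(x)-f(\bar x)+\max_{y\in Y}[\phi(x,y)]_+ .$$

We call $S$ the solution set. Following Zheng and Yang [22], we call $\bar x$ a *local weak sharp minimum* of (SIP) if, for some $\eta,\delta>0$,

$$\eta\, d(x,S)\le\psi(x)\quad\text{for all } x\in B(\bar x,\delta), \tag{1.1}$$

where $B(\bar x,\delta)$ is the open ball. For $u\in S$, let $I_0(u):=\{y\in Y:\phi(u,y)=0\}$ and

$$\Lambda(u):=f'(u)+\operatorname{co}\big(\{0\}\cup\{\phi'_x(u,y):y\in I_0(u)\}\big).$$

The main theorem of [22] (Theorem 3.1 there) says that $\bar x$ is a local weak sharp minimum if and only if, for some $\eta>0$ and all $u\in S$ near $\bar x$,

$$\hat N(S,u)\cap\eta B\subset\Lambda(u). \tag{1.2}$$

The Fréchet normal cone $\hat N$ may be replaced by the limiting or the Clarke normal cone.

Zheng and Ng [21] extended this theorem to subsmooth data and to infinite-dimensional spaces. Zhou, Mordukhovich, and Xiu [23] gave related characterizations for nonconvex problems. Wei, Théra, and Yao [20] obtained primal criteria and the modulus for composite-convex inequalities. Criteria of this type require the normal or tangent cones of $S$ at all nearby boundary points. Criteria that avoid these cones, such as that of Li, Meng, and Yang [14] and the slope conditions in [9], are imposed at points outside $S$.

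To see where the cones enter (1.2), consider the linearized cone and its dimension,

$$L(u):=\{h\in X:\langle\xi,h\rangle\le0\text{ for all }\xi\in\Lambda(u)\},\qquad k(u):=\dim\operatorname{span}L(u).$$

Its polar satisfies $\Lambda(u)\subset L(u)^\circ\subset\hat N(S,u)$. Hence, much as in Hu's analysis of the convex case [11], (1.2) splits into

$$L(u)^\circ\cap\eta B\subset\Lambda(u) \tag{1.3}$$

and

$$\hat N(S,u)=L(u)^\circ. \tag{1.4}$$

Condition (1.3) bounds the Hoffman constant of the linearized system and is read off from the gradients. Condition (1.4) concerns the first-order geometry of $S$. It is usually established by means of an error bound, which is the very property under investigation.

We prove that (1.4) can be replaced by topological conditions. Call $u\in S$ *balanced* if $L(u)$ is a linear subspace. This is equivalent to the strict complementarity condition $0\in\operatorname{ri}\Lambda(u)$. Theorem 3.1 shows that $\bar x$ is a local weak sharp minimum if and only if, for all $u\in S$ near $\bar x$, (1.3) holds with a common $\eta>0$ and the following two conditions hold.

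**(T1)** Every neighborhood of $u$ in $S$ has topological dimension at least $k(u)$.

**(T2)** If $u$ is balanced, then $H_c^{k(u)}(U)\ne0$ for all sufficiently small open neighborhoods $U$ of $u$ in $S$.

Here $H_c^*$ denotes Čech cohomology with compact supports. These conditions refer to $S$ only as a topological space, and no regularity of $S$ is assumed. If $S$ is a topological $n$-manifold with boundary, they say that $k\le n$ and that every balanced point is a nonboundary point with $k=n$. The theorem also shows that, in the presence of (1.3), the equality (1.4) can be weakened to two equalities of dimensions.

The idea that topology can force differentiable structure is not ours. It appears in Gluck's secant criteria for $C^1$ manifolds [8] and in Lytchak's work on sets of positive reach [15]. For systems of equations, Behling and Iusem [4] showed that calmness makes the solution set a manifold along which the Jacobian has constant rank. With inequalities, $S$ need not be a manifold and $k$ may jump. We deal with this by an induction on $k$, which combines a viability argument of Nagumo type (cf. [2]) with Michael's theorem on paraconvex sets [17] and the Vietoris–Begle theorem. Our results are finite-dimensional and do not contain the infinite-dimensional results of [20, 21].

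Section 2 collects the tools. Section 3 contains the characterizations and examples. Section 4 treats calmness.

## 2. Preliminaries

We identify $X$ with its dual. For a closed set $A\subset X$ and $a\in A$, we write $T(A,a)$, $\hat N(A,a)$, and $N(A,a)$ for the contingent cone, the Fréchet normal cone, and the limiting normal cone. By [18, Theorems 6.26 and 6.28 and Example 8.53],

$$\hat N(A,a)=T(A,a)^\circ,\qquad N(A,a)^\circ\subset T(A,a), \tag{2.1}$$

$$d(h,T(A,a))=\liminf_{t\downarrow0}\frac{d(a+th,A)}{t}. \tag{2.2}$$

If $a$ is a nearest point of $A$ to $x$, then $x-a\in\hat N(A,a)$. For a closed convex cone $L$,

$$d(h,L)=\max\{\langle\zeta,h\rangle:\zeta\in L^\circ\cap B\}. \tag{2.3}$$

The first lemma is a special case of [18, Theorem 6.42].

**Lemma 2.1.** *If $V$ is a linear subspace and $N(A,a)\cap V=\{0\}$, then $N(A\cap(a+V^\perp),a)\subset N(A,a)+V$.*

A closed set $F\subset X$ is *$\alpha$-paraconvex* if $d(q,F)\le\alpha r$ whenever $D$ is an open ball of radius $r$ and $q\in\operatorname{co}(F\cap D)$.

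**Lemma 2.2** (Michael [17]). *A nonempty $\alpha$-paraconvex set with $\alpha<1$ is a retract of $X$. In particular, it is contractible.*

We denote topological dimension by $\dim_{\rm top}$. A subset of $\mathbb R^k$ has topological dimension $k$ if and only if it has nonempty interior [12, Theorem IV 3].

For a locally compact separable metric space $A$, let $H_c^j(A)$ be its Čech (Alexander–Spanier) cohomology with compact supports and integer coefficients. We use the following standard facts (see [16] and [19, Chapter 6]).

**(C1)** For open $U\subset A$ there are extension maps $H_c^j(U)\to H_c^j(A)$. They are functorial, commute with pullback by proper maps, and fit into an exact sequence
$$H_c^j(U)\to H_c^j(A)\to H_c^j(A\setminus U)\to H_c^{j+1}(U).$$

**(C2)** $H_c^j(A)=0$ for $j>\dim_{\rm top}A$.

**(C3)** For an open ball $O\subset\mathbb R^k$, one has $H_c^k(O)\cong\mathbb Z$ and the other groups vanish. The extension map from a smaller open ball is an isomorphism. All the groups of a closed half-space vanish.

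**(C4)** (Vietoris–Begle) A proper continuous surjection with contractible fibers induces isomorphisms on $H_c^*$.

If $A$ is a relatively closed proper subset of an open ball $O\subset\mathbb R^k$, then $O\setminus A$ contains a ball. Thus $H_c^k(O\setminus A)\to H_c^k(O)$ is onto, and (C1) and (C2) give

$$H_c^k(A)=0. \tag{2.4}$$

We call $a\in A$ a *$j$-essential point* if $H_c^j(U)\neq0$ for all sufficiently small open neighborhoods $U$ of $a$ in $A$. Condition (T2) thus asks each balanced point $u$ to be $k(u)$-essential in $S$.

This property is easy to recognize in two cases. In a topological $n$-manifold with boundary, a point is $j$-essential exactly when it is not a boundary point and $j=n$. A semialgebraic set is locally a cone over the link of $a$ [5, section 9.3]. There $a$ is $j$-essential exactly when the link has nonzero reduced cohomology in degree $j-1$. For $j=1$ this means that the link has at least two components.

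## 3. Weak sharp minima and the topology of the solution set

We first record the properties of $\Lambda$ that are needed. Part (b) below is essentially [22, Lemma 3.1].

**Lemma 3.1.** *Let $u\in S$ and $\varepsilon>0$. The set $\Lambda(u)$ is compact and convex, and the following hold.*

(a) *$\Lambda(v)\subset\Lambda(u)+\varepsilon B$ for all $v\in S$ near $u$.*

(b) *$\langle\xi,x-v\rangle\le\psi(x)+\varepsilon\|x-v\|$ for all $v\in S$ and $x\in X$ near $u$ and all $\xi\in\Lambda(v)$.*

(c) *$\psi'(u;h)=\max\{\langle\xi,h\rangle:\xi\in\Lambda(u)\}$ for all $h\in X$, and $T(S,u)\subset L(u)$.*

*Proof.* Let $C\subset S$ be compact. Consider the tuples $(v,y_1,\dots,y_{m+1},t_1,\dots,t_{m+1})$ with $v\in C$, $y_i\in Y$, $t_i\ge0$, $\sum t_i\le1$, and $t_i\phi(v,y_i)=0$ for all $i$. They form a compact set. By Carathéodory's theorem, the points $(v,f'(v)+\sum t_i\phi'_x(v,y_i))$ make up the graph of $\Lambda$ over $C$. This graph is therefore compact, which gives the first assertion and (a).

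Since $Y$ is compact, there is a ball around $u$ on which $f'$ and all the maps $\phi'_x(\cdot,y)$ oscillate by at most $\varepsilon/2$. For $v\in S$ and $x$ in this ball and $y\in I_0(v)$, the mean value theorem yields

$$\langle f'(v),x-v\rangle\le f(x)-f(\bar x)+\tfrac\varepsilon2\|x-v\|,\qquad \langle\phi'_x(v,y),x-v\rangle\le\phi(x,y)+\tfrac\varepsilon2\|x-v\|.$$

These inequalities imply (b). The formula in (c) follows from [18, Theorem 10.31]. The inclusion follows from (b) with $v=u$ and $x\in S$. ∎

For $\delta>0$ write $\Omega:=S\cap B(\bar x,\delta)$. By (2.3) and Lemma 3.1(c), the validity of (1.3) on $\Omega$ is equivalent to

$$\eta\,d(h,L(u))\le\psi'(u;h)\quad\text{for all }u\in\Omega\text{ and }h\in X. \tag{H}$$

We call $u\in S$ an *Abadie point* if $T(S,u)=L(u)$. **In Lemmas 3.2–3.6 we fix $\eta,\delta>0$ and assume (H).**

**Lemma 3.2.** *Let $u\in\Omega$ and $\varepsilon>0$. For all $v,v'\in\Omega$ near $u$,*

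$$d(h,L(v))\le\varepsilon\|h\|\quad\text{for all }h\in L(u), \tag{3.1}$$

$$d(v'-v,L(v))\le\varepsilon\|v'-v\|. \tag{3.2}$$

*Proof.* Apply Lemma 3.1 with $\varepsilon\eta$ in place of $\varepsilon$. Part (a) gives $\psi'(v;h)\le\varepsilon\eta\|h\|$ for $h\in L(u)$. Part (b) gives $\psi'(v;v'-v)\le\varepsilon\eta\|v'-v\|$, because $\psi(v')=0$. Now use (H) at $v$. ∎

Estimate (3.2) resembles subsmoothness [3], but we do not yet know that $L(v)$ is tangent to $S$. From (3.1) and (2.3) we also obtain, for $u\in\Omega$ and $v_i\in\Omega$,

$$v_i\to u,\quad \zeta_i\in L(v_i)^\circ,\quad\zeta_i\to\zeta\qquad\Longrightarrow\qquad\zeta\in L(u)^\circ. \tag{3.3}$$

**Lemma 3.3.** *Let $u\in\Omega$ and $e\in\operatorname{ri}L(u)$, and let $P$ be the orthogonal projection onto $V:=\operatorname{span}L(u)$. There exist $c>0$ and a neighborhood $U$ of $u$ in $\Omega$ such that each $v\in U$ has the following properties.*

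(a) *$k(v)\ge k(u)$.*

(b) *If $k(v)=k(u)$, then $\|v'-v\|\le2\|P(v'-v)\|$ for all $v'\in U$.*

(c) *If $k(v)=k(u)$ and $v$ is not balanced, then $d(-e,L(v))\ge c$.*

*In particular, if $u$ is balanced, then so is every $v\in\Omega$ near $u$ with $k(v)=k(u)$.*

*Proof.* Choose a basis of $V$ contained in $L(u)$. By (3.1), the projections of these vectors onto $L(v)$ converge to the basis as $v\to u$. They are thus linearly independent for $v$ near $u$, which proves (a).

If $k(v)=k(u)$, these vectors form a basis of $\operatorname{span}L(v)$. Hence the orthogonal projection $P_v$ onto that space tends to $P$ as $v\to u$ through such points. By (3.2), for such $v$ and for $v'\in\Omega$, both near $u$,

$$\|(I-P)(v'-v)\|\le d(v'-v,L(v))+\|P_v-P\|\,\|v'-v\|\le\tfrac12\|v'-v\|.$$

This proves (b).

Suppose that (c) fails for all $c$ and $U$. Then there are unbalanced points $v_i\to u$ with $k(v_i)=k(u)$ and $d(-e,L(v_i))\to0$. As $L(v_i)$ is a proper closed convex subcone of its span, there is a unit vector $\zeta_i\in L(v_i)^\circ\cap\operatorname{span}L(v_i)$. Pass to a subsequence with $\zeta_i\to\zeta$. Then $\zeta\in V$ because $P_{v_i}\to P$, and $\zeta\in L(u)^\circ$ by (3.3). Moreover, $\langle\zeta,-e\rangle\le0$ by (2.3). On the other hand, $e+t\zeta\in L(u)$ for some $t>0$, so $\langle\zeta,e\rangle\le-t$. This contradiction proves (c).

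The last assertion is (c) with $e=0$. ∎

**Lemma 3.4.** *Let $U$ be open in $\Omega$, and suppose that $\hat N(S,v)=L(v)^\circ$ for all $v\in U$. Then every $v\in U$ is an Abadie point and satisfies $N(S,v)=L(v)^\circ$.*

*Proof.* The formula for $N(S,v)$ follows from (3.3). By (2.1), $L(v)=N(S,v)^\circ\subset T(S,v)$. The reverse inclusion is in Lemma 3.1(c). ∎

The next two lemmas form the induction step. The first treats unbalanced points. Its idea is that, by Lemma 3.3(c), a point with the same value of $k$ must be balanced if it can be reached from another nearby point of $S$ in a direction close to $e$.

**Lemma 3.5.** *Let $u\in\Omega$ be an unbalanced point that is a limit of balanced points. Suppose that all $v\in\Omega$ with $k(v)>k(u)$, and all balanced $v\in\Omega$ with $k(v)=k(u)$, are Abadie points. Then $u$ is an Abadie point.*

*Proof.* Since $T(S,u)$ is a closed cone, it suffices to show that it contains each unit vector $e\in\operatorname{ri}L(u)$. Take $c$ and $U$ from Lemma 3.3, and let $\theta\in(0,1)$ satisfy $2\theta<c$. Choose $\rho>0$ so that $S\cap B(u,\rho)\subset U$ and so that (3.1) and (3.2) hold on this set with $\varepsilon=\theta/2$.

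Let $0<\tau<\rho/4$, and let $u_0\in S\cap B(u,\rho/2)$ be balanced. The set

$$Q:=\{(t,v)\in[0,\tau]\times S:\ \|v-u_0-te\|\le\theta t\}$$

is compact and contains $(0,u_0)$. Choose $(t,v)\in Q$ with $t$ maximal. Then $\|v-u_0\|\le2\tau$, so $v\in B(u,\rho)$ and $k(v)\ge k(u)$.

We claim that $v$ is an Abadie point. If $t=0$, then $v=u_0$ is balanced and the hypothesis applies. If $t>0$, then (3.2) gives

$$d(-e,L(v))\le\Big\|e-\frac{v-u_0}{t}\Big\|+\frac{d(u_0-v,L(v))}{t}\le\theta+\frac\theta2(1+\theta)<c.$$

By Lemma 3.3(c), either $v$ is balanced or $k(v)>k(u)$. The hypothesis applies again, and the claim follows.

By the claim and (3.1), there is $h\in T(S,v)$ with $\|h-e\|\le\theta/2$. Hence there are arbitrarily small $s>0$ and points $v'\in S$ with $\|v'-v-se\|\le\theta s$. If $t<\tau$, this gives $(t+s,v')\in Q$, contrary to maximality. Thus $t=\tau$, and

$$d(u_0+\tau e,S)\le\theta\tau.$$

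Letting $u_0\to u$ through balanced points, we get $d(u+\tau e,S)\le\theta\tau$ for all $\tau\in(0,\rho/4)$. By (2.2), $d(e,T(S,u))\le\theta$. Since $\theta$ can be arbitrarily small, $e\in T(S,u)$. ∎

At a balanced point we project $S$ onto the linearized cone. The projection need not be injective, but its fibers turn out to be contractible.

**Lemma 3.6.** *Let $u\in\Omega$ be balanced, and put $k:=k(u)$. Suppose that all $v\in\Omega$ with $k(v)>k$ are Abadie points.*

(a) *If $u$ is $k$-essential in $S$, then $u$ is an Abadie point.*

(b) *If all points of $\Omega$ are Abadie points, then $u$ is $k$-essential in $S$.*

*Proof.* Let $P$ be the orthogonal projection onto $V:=L(u)$. Choose $\rho>0$ so small that the compact set $C:=S\cap(u+\rho B)$ lies in the neighborhood given by Lemma 3.3, and that (3.1) and (3.2) hold on $C$ with $\varepsilon=1/9$. Taking $h=P\zeta$ in (3.1) and using (2.3), we obtain

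$$\|P\zeta\|\le\tfrac19\|\zeta\|\quad\text{for all }v\in C\text{ and }\zeta\in L(v)^\circ. \tag{3.4}$$

Lemma 3.3(b), applied at $u$ itself, gives

$$\|v-u\|\le2\|Pv-Pu\|\quad\text{for all }v\in C. \tag{3.5}$$

Put $A:=P(C)$. For $0<s<\rho/4$, let $O_s$ be the open ball in $V$ with center $Pu$ and radius $s$, and let $U_s:=C\cap P^{-1}(O_s)$. By (3.5), $U_s\subset B(u,2s)$. The sets $U_s$ are therefore open in $S$ and form a neighborhood base at $u$. Since $C$ is compact, $P:U_s\to A\cap O_s$ is a proper surjection.

We claim that each fiber $F$ of this map is contractible. We may assume that $F$ has more than one point. Lemma 3.3(a) and (b) then show that $k(v)>k$ for every $v\in F$. The set $\{v\in\Omega:k(v)>k\}$ is open in $\Omega$ by Lemma 3.3(a), and it consists of Abadie points. Thus (2.1) and Lemma 3.4 give $N(S,v)=L(v)^\circ$ for all $v\in F$. In particular, $N(S,v)\cap V=\{0\}$ by (3.4).

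Let $D$ be an open ball of radius $r$, let $q\in\operatorname{co}(F\cap D)$, and let $v$ be a nearest point of $F$ to $q$. Then $q-v\in V^\perp\cap\hat N(F,v)$, and $F$ coincides with $S\cap(v+V^\perp)$ near $v$. By Lemma 2.1 there is $\zeta\in L(v)^\circ$ with $(I-P)\zeta=q-v$. By (3.4), $\|\zeta\|\le\frac98\|q-v\|$. For $z\in F\cap D$ we have $z-v\in V^\perp$ and $\|z-v\|\le2\|z-q\|\le4r$. Hence (2.3) and (3.2) yield

$$\langle q-v,z-v\rangle=\langle\zeta,z-v\rangle\le\tfrac19\|\zeta\|\,\|z-v\|\le\tfrac r2\|q-v\|.$$

Since $q$ is a convex combination of such points $z$, it follows that $\|q-v\|\le r/2$. So $F$ is $\frac12$-paraconvex, and Lemma 2.2 proves the claim.

By (C4), $P$ induces isomorphisms

$$H_c^k(A\cap O_s)\cong H_c^k(U_s)\qquad(0<s<\rho/4), \tag{3.6}$$

and these commute with the extension maps.

(a) If $u$ is $k$-essential, then (3.6) and (2.4) show that $O_s\subset A$ for small $s$. Let $h\in V$. For small $t>0$ choose $v_t\in C$ with $Pv_t=Pu+th$. By (3.5), the vectors $(v_t-u)/t$ are bounded. A cluster point $h'$ as $t\downarrow 0$ satisfies $h'\in T(S,u)\subset V$ and $Ph'=h$. Hence $h=h'\in T(S,u)$.

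(b) Fix $s\in(0,\rho/4)$. Suppose that there is a point $a\in O_s\setminus A$. Let $v$ minimize $\|Px-a\|^2$ over $x\in C$. Then $\|Pv-Pu\|<2s$, so $\|v-u\|<\rho$ by (3.5). Thus $v$ is a local minimizer over $S$, and

$$0\ne a-Pv\in V\cap\hat N(S,v)=V\cap L(v)^\circ.$$

This contradicts (3.4). Therefore $O_s\subset A$.

Let $U\subset U_s$ be an open neighborhood of $u$, and choose $s'<s$ with $U_{s'}\subset U$. By (3.6) and (C3), the extension map $H_c^k(U_{s'})\to H_c^k(U_s)$ is nonzero. It factors through $H_c^k(U)$, so this group is nonzero. ∎

We can now prove the main result.

**Theorem 3.1.** *Under the standing assumptions of section 1, let $\bar x\in Z$, and write $\Omega=S\cap B(\bar x,\delta)$. The following statements are equivalent.*

(i) *There exist $\eta,\delta>0$ such that* (1.1) *holds; that is, $\bar x$ is a local weak sharp minimum of* (SIP).

(ii) *There exist $\eta,\delta>0$ such that* (H) *holds and, for all $u\in\Omega$,*
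$$\dim\operatorname{span}T(S,u)=k(u),\qquad\dim\operatorname{span}\hat N(S,u)=\dim\operatorname{span}L(u)^\circ.$$

(iii) *There exist $\eta,\delta>0$ such that* (H) *holds, the balanced points are dense in $\Omega$, and $\hat N(S,u)=L(u)^\circ$ at each balanced $u\in\Omega$.*

(iv) *There exist $\eta,\delta>0$ such that* (H) *holds and* (T1) *and* (T2) *hold for all $u\in\Omega$.*

*When these statements hold, the supremum of the admissible constants $\eta$ is the same in all four.*

*Proof.* (i)⇒(ii). Let $u\in\Omega$ and $h\in X$. By (1.1) and (2.2),

$$\eta\,d(h,T(S,u))\le\psi'(u;h).$$

For $h\in L(u)$ the right side is nonpositive, so $h\in T(S,u)$. Thus every point of $\Omega$ is an Abadie point, and the displayed inequality is (H). Both dimension equalities follow, the second by (2.1).

(ii)⇒(iii). At a balanced point, $L(u)^\circ$ is a subspace contained in $\hat N(S,u)$. The second dimension equality therefore gives $\hat N(S,u)=L(u)^\circ$.

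It remains to prove density. By (3.1), each function $v\mapsto d(h,L(v))$ is upper semicontinuous on the Baire space $\Omega$. It is therefore continuous at every point of a residual set. Let $h$ run through a countable dense subset of $X$, and note that these functions are $1$-Lipschitz in $h$. We obtain a dense set of points $u\in\Omega$ at which they are continuous for every $h\in X$.

Fix such a point $u$, and let $h\in T(S,u)$. Take $v_i=u+t_ih_i\in S$ with $t_i\downarrow0$ and $h_i\to h$. By (3.2), $d(-h_i,L(v_i))\to0$, and continuity gives $-h\in L(u)$. Hence $T(S,u)$ lies in the subspace $L(u)\cap(-L(u))$. By the first dimension equality, this subspace is all of $\operatorname{span}L(u)$. So $u$ is balanced.

(i)⇒(iv). We have shown that (H) holds, that all points of $\Omega$ are Abadie points, and that the balanced points are dense in $\Omega$. Lemma 3.6(b) gives (T2). By density and Lemma 3.3(a), every open neighborhood of $u\in\Omega$ contains a balanced point $v\in\Omega$ with $k(v)\ge k(u)$. Since $v$ is $k(v)$-essential, (C2) gives (T1).

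(iii)⇒(i) and (iv)⇒(i). We first show that the balanced points are dense in $\Omega$ under (iv) as well. Let $O$ be a nonempty open subset of $\Omega$, and let $u$ maximize $k$ over $O$. Define $V$ and $P$ as in Lemma 3.3. By parts (a) and (b) of that lemma, $u$ has an open neighborhood $U\subset O$ on which $k$ is constant and $P$ is bi-Lipschitz. By (T1), $\dim_{\rm top}P(U)\ge\dim V$. Hence there is $v\in U$ such that $Pv$ is interior to $P(U)$ in $V$.

For $h\in V$, lift the points $Pv+th$, with $t>0$ small, to points $v_t\in U$. The quotients $(v_t-v)/t$ are bounded, and their cluster points as $t\downarrow0$ lie in $T(S,v)\subset L(v)$ and project to $h$. Thus $P(L(v))=V$. Since $k(v)=\dim V$, the map $P$ is a bijection from $\operatorname{span}L(v)$ onto $V$. It follows that $L(v)=\operatorname{span}L(v)$, so $O$ contains a balanced point.

Now assume (iii) or (iv). We prove by downward induction on $j=m,\dots,0$ that every $u\in\Omega$ with $k(u)=j$ is an Abadie point. Suppose that this is known for all larger values of $k$, which is vacuous for $j=m$.

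First let $u$ be balanced with $k(u)=j$. Under (iv), Lemma 3.6(a) shows that $u$ is an Abadie point. Under (iii), Lemma 3.3 shows that every $v\in\Omega$ near $u$ is balanced or has $k(v)>j$. In either case $\hat N(S,v)=L(v)^\circ$, so $u$ is an Abadie point by Lemma 3.4. Lemma 3.5 now applies to the unbalanced points with $k(u)=j$ and completes the induction.

We finish with the projection argument of [22]. Let $0<\varepsilon<\eta$, let $x\notin S$ be close to $\bar x$, and let $u$ be a nearest point of $S$ to $x$. Then $\|u-\bar x\|\le2\|x-\bar x\|$, so $u\in\Omega$, and

$$\eta\frac{x-u}{\|x-u\|}\in\hat N(S,u)\cap\eta B=L(u)^\circ\cap\eta B\subset\Lambda(u).$$

Lemma 3.1(b), applied at $\bar x$, gives $(\eta-\varepsilon)d(x,S)\le\psi(x)$ for all such $x$ sufficiently close to $\bar x$. The inequality is trivial on $S$, so (i) holds.

All the implications preserve $\eta$, except the last two, which lose an arbitrarily small $\varepsilon$. This proves the assertion about the constants. ∎

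*Remark 3.1.* The data enter the proof only through Lemma 3.1. Hence Theorem 3.1 remains true for any lower-$C^1$ function $\psi$ and any closed set $S\ni\bar x$ on which $\psi$ vanishes, with $\Lambda:=\partial\psi$ (cf. [18, Theorem 10.31]).

The description of essential points in section 2 gives the following corollary. It covers, in particular, every convex solution set.

**Corollary 3.1.** *Suppose that, near $\bar x$, the set $S$ is a topological $n$-manifold, possibly with boundary. Then $\bar x$ is a local weak sharp minimum of* (SIP) *if and only if there exist $\eta,\delta>0$ such that* (H) *holds, $k\le n$ on $\Omega$, and every balanced $u\in\Omega$ is a nonboundary point of the manifold with $k(u)=n$.*

The following examples show that none of (H), (T1), and (T2) can be omitted from Theorem 3.1(iv). In all of them $f=0$, $\bar x=0$, and $Y$ is finite.

*Example 3.1.* In $\mathbb R^2$, take the constraints $x_2-x_1^2\le0$ and $-x_2-x_1^2\le0$. Then $S=\{x:|x_2|\le x_1^2\}$, and (H) holds with $\eta=1$. Since $S$ is the closure of its interior, (T1) holds. The balanced points are the interior points, where $k=2$, and the origin, where $k=1$. The link of the origin has two components, so (T2) holds. Thus $0$ is a local weak sharp minimum, although $S$ is not a manifold near $0$.

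Now add the constraint $-x_1^3\le0$. This removes the left half of $S$ and leaves $\Lambda$ unchanged on the right half, so (H) and (T1) persist. The origin becomes a boundary point of a topological surface, and (T2) fails at this one point. Indeed, $\psi(-t,0)=t^3$ while $d((-t,0),S)=t$ for $t>0$. Note that $S$ still contains an open arc through the origin. Hence (T2) cannot be replaced by the existence of a topological $k(u)$-ball in $S$ centered at $u$.

If we add $-x_1\le0$ instead, we obtain the same half of $S$, but the origin is no longer balanced. Condition (H) holds with $\eta=1/\sqrt2$, and Corollary 3.1 shows that $0$ is a local weak sharp minimum.

*Example 3.2.* In $\mathbb R$, take $x\le0$ and $x^2\le0$. Then $S=\{0\}$ and $\Lambda(0)=[0,1]$. Condition (H) holds and (T2) is vacuous, but (T1) fails. Since $\psi(x)=x^2$ for $x<0$, so does (1.1).

*Example 3.3.* In $\mathbb R^2$, take $x_1^2x_2\le0$ and $x_2-x_1^2\le0$. Then $S=\{x:x_2\le0\}$ and $k\equiv2$, and the balanced points are the interior points. Thus (T1) and (T2) hold. However, $\psi(t,t^2)=t^4$ and $d((t,t^2),S)=t^2$, so (1.1) fails.

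## 4. Calmness for systems of smooth inequalities

Let $C(Y)$ be the space of continuous functions on $Y$ with the maximum norm, and define

$$M(g):=\{x\in X:\phi(x,y)+g(y)\le0\text{ for all }y\in Y\},\qquad g\in C(Y).$$

The multifunction $M$ is *calm* at $(0,\bar x)$, where $\bar x\in M(0)=Z$, if there is $\kappa>0$ such that $d(x,Z)\le\kappa\|g\|$ for all $g$ near $0$ and all $x\in M(g)$ near $\bar x$. This is equivalent to (1.1) with $f=0$ (see [10] and [22, section 4]). In this section we therefore take $f=0$, so that $S=Z$ and

$$L(u)=\{h\in X:\langle\phi'_x(u,y),h\rangle\le0\text{ for all }y\in I_0(u)\}.$$

Theorem 3.1 takes the following form, in which a maximum over the empty set is zero.

**Theorem 4.1.** *The multifunction $M$ is calm at $(0,\bar x)$ if and only if there exist $\eta,\delta>0$ such that every $u\in Z\cap B(\bar x,\delta)$ satisfies* (T1), (T2), *and*

$$\eta\,d(h,L(u))\le\max_{y\in I_0(u)}[\langle\phi'_x(u,y),h\rangle]_+\quad\text{for all }h\in X. \tag{4.1}$$

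**Corollary 4.1.** *Suppose that $Z$ coincides with the closure of its interior near $\bar x$, and that no boundary point of $Z$ near $\bar x$ is balanced. Then $M$ is calm at $(0,\bar x)$ if and only if* (4.1) *holds with a common $\eta>0$ for all $u\in Z$ near $\bar x$.*

*Proof.* Near $\bar x$, every nonempty relatively open subset of $Z$ has topological dimension $m$, which gives (T1). The balanced points there are interior points. They have $k=m$ and are $m$-essential, which gives (T2). ∎

For the rest of the section, let $Y$ be finite and write $a_j(u):=\phi'_x(u,j)$. Call $J\subset Y$ *admissible* if $0\notin\operatorname{co}\{a_j(\bar x):j\in J\}$. In particular, the empty set is admissible. In this setting the constant $\eta$ can be eliminated as well.

**Theorem 4.2.** *Let $Y$ be finite. Then $M$ is calm at $(0,\bar x)$ if and only if every $u\in Z$ near $\bar x$ satisfies* (T1), (T2), *and the following condition.*

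**(G)** *Each nonnegative combination of the vectors $a_j(u)$, $j\in I_0(u)$, is a nonnegative combination of the vectors $a_j(u)$, $j\in J$, for some admissible $J\subset I_0(u)$, which may depend on the combination.*

*Proof.* By Farkas' lemma, $L(u)^\circ$ consists of the sums $\sum_{j\in I_0(u)}\lambda_ja_j(u)$ with $\lambda\ge0$. The set $\Lambda(u)$ consists of those sums with $\sum\lambda_j\le1$. By Theorem 4.1, it suffices to show that (G) holds near $\bar x$ if and only if (1.3) holds near $\bar x$ with a common $\eta$.

Suppose that (G) holds near $\bar x$. There are finitely many admissible sets. By continuity, there is therefore $\eta>0$ such that

$$\Big\|\sum_{j\in J}\lambda_ja_j(u)\Big\|\ge\eta\sum_{j\in J}\lambda_j$$

for all $u$ near $\bar x$, all admissible $J$, and all $\lambda\ge0$. Together with (G), this gives (1.3).

For the converse we use the idea of the end set from [11]. Assume (1.3) at $u$, with $u$ so close to $\bar x$ that $\|a_j(u)-a_j(\bar x)\|<\eta$ for all $j$. Given $\xi\in L(u)^\circ\setminus\{0\}$, choose a representation $\xi=\sum_{j\in I_0(u)}\lambda_ja_j(u)$ with $\lambda\ge0$ and $\sum\lambda_j$ minimal. Let $J$ be the support of $\lambda$.

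Suppose that some convex combination $\xi'=\sum_{j\in J}\mu_ja_j(u)$ has $\|\xi'\|<\eta$. By (1.3) and scaling, $\xi'=\sum_{j\in I_0(u)}\mu'_ja_j(u)$ with $\mu'\ge0$ and $\sum\mu'_j<1$. For small $t>0$, the vector $\lambda+t(\mu'-\mu)$ is nonnegative, represents $\xi$, and has a smaller sum than $\lambda$. This is impossible. Hence every point of $\operatorname{co}\{a_j(u):j\in J\}$ has norm at least $\eta$. By the choice of $u$, the set $J$ is admissible. ∎

**Corollary 4.2.** *Let $Y$ be finite. Suppose that, for each $J\subset I_0(\bar x)$, the rank of $\{a_j(u):j\in J\}$ is the same for all $u\in Z$ near $\bar x$. Then $M$ is calm at $(0,\bar x)$ if and only if* (T1) *and* (T2) *hold for all $u\in Z$ near $\bar x$.*

*Proof.* For $u\in Z$ near $\bar x$ we have $I_0(u)\subset I_0(\bar x)$. By Carathéodory's theorem for cones, each element of $L(u)^\circ$ is a nonnegative combination of linearly independent active gradients. By hypothesis, the corresponding gradients at $\bar x$ are linearly independent too, so their index set is admissible. Thus (G) holds, and Theorem 4.2 applies. ∎

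*Remark 4.1.* Janin's constant rank condition [13] and its relaxations (see [1]) impose rank conditions on a full neighborhood of $\bar x$, infeasible points included. Constant rank along $Z$ alone does not imply calmness, as Example 3.2 shows. Corollary 4.2 identifies (T1) and (T2) as exactly what has to be added.
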